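# Sharp Exponents of Stability in Two-Stage Stochastic Programming

Claude

*Autonomous unpublished manuscript*

Kaňková proved that the optimal value of a two-stage stochastic program is continuous in the Lévy metric $d_s$ on the distribution functions of its $s$ random parameters. We determine the order of this continuity for bounded parameters. If the second-stage value is Lipschitz and concave in the parameters, the best Hölder exponent is $1$ for $s=1$, $2/3$ for $s=2$, and $1/(s-1)$ for $s\ge3$. If it is Lipschitz and semialgebraic on a cube, the best exponent is $1/(s-1)$ for $s\ge2$.

For each linear second stage with random right-hand side, the worst uniform error of the objective has the exact order $d_s^{1/\kappa}$, where $\kappa$ is an integer computed from the dual polyhedron. For complete recourse, under a convexity and an interiority condition, the optimal value has the same order. We also find the exponent of each such problem at a distribution whose density is bounded above and away from zero.

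## 1. INTRODUCTION

A stochastic program is usually solved with a distribution function $G'$ that differs from the true one, $G$. Let $I(G)$ denote the optimal value. For two-stage nonlinear problems with uniformly continuous data and a boundedness condition, Kaňková [7, Theorem 3] showed that $I(G')\to I(G)$ as $d_s(G,G')\to0$. Her theorem gives no rate, and she left open the error of the resulting approximation method.

The qualitative theory was extended by Robinson and Wets [13]. Quantitative results were obtained in bounded Lipschitz, Wasserstein and Fortet–Mourier metrics [12, 14], and for generalized simple recourse in the Kolmogorov metric [8].

For general recourse, the estimates known to us in terms of distribution functions have the exponent $1/s$. They follow from Proinov's inequality [11] and its extension to arbitrary pairs of measures by Pagès and Panloup [10]. This exponent cannot be improved by passing through the Wasserstein distance. The Koksma–Hlawka inequality [2, 5] would give the exponent $1$, but it requires finite Hardy–Krause variation. That condition fails in general even for linear recourse, see Owen [9] and Heitsch, Leövey and Römisch [6].

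We find the true exponents for parameters in a cube.

- Section 3 replaces $1/s$ by the best possible exponents for concave problems and for semialgebraic problems.
- Section 4 gives the exact order for every individual problem with a linear second stage and random right-hand side. Lipschitz stability holds exactly when each relevant edge of the dual polyhedron has at most two non-zero coordinates. Otherwise the exponent is at most $1/2$.
- Section 5 treats a true distribution with a bounded density. The exponent for Lipschitz concave problems becomes $2/s$ for $s\ge2$. If the density is also bounded away from zero, we find the order for each linear problem up to a power of a logarithm. An example shows that the logarithm can be necessary.

Section 6 applies the results to approximate solutions.

Three known ideas are used: the summation identity behind the Koksma–Hlawka inequality, Owen's device of placing many small boxes along a kink [9], and the dyadic decomposition from hyperbolic cross approximation [4].

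## 2. AUXILIARY ASSERTIONS

Let $E_s$ be the $s$-dimensional real space with the maximum norm $|\cdot|$. Put $J=[0,1]^s$, $[s]=\{1,\dots,s\}$ and $\mathbf 1=(1,\dots,1)$. A distribution function and its measure are denoted by the same letter. The Lévy and Kolmogorov metrics are
$$d_s(G,G')=\inf\{h>0\mid G(z-h\mathbf 1)-h\le G'(z)\le G(z+h\mathbf 1)+h\ \text{ for all } z\},$$
$$d^*(G,G')=\sup_z|G(z)-G'(z)| .$$
We have $d_s\le d^*\le1$.

As in [7], $u\in U$ is the first-stage decision, $z\in Z$ is the parameter, and
$$\varphi(u,z)=\sup\{F(u,x,z)\mid x\in X(u,z)\},\qquad I(G)=\sup_{u\in U}\int\varphi(u,z)\,dG(z).$$
All distributions are concentrated on $Z$. Following [12], we use the uniform error
$$e(G,G')=\sup_{u\in U}\Big|\int\varphi(u,z)\,d(G-G')(z)\Big|\ \ge\ |I(G)-I(G')| .$$
The letter $C$ denotes positive constants that may change from line to line. They do not depend on $u$ or on the parameters $\delta$, $h$ used below.

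**Definition 1.** For $\emptyset\ne A\subset[s]$, an *$A$-box* is a set $B=\prod_{i\in A}[a_i,b_i]\times\prod_{i\notin A}\{a_i\}$ with $a_i<b_i$. The *mixed difference* $\Delta_Bf$ is the sum of the values of $f$ at the corners of $B$. The sign of a corner is $(-1)^k$, where $k$ is the number of $i\in A$ at which it takes the value $a_i$.

Mixed differences are additive when a box is split. They vanish on affine functions if $|A|\ge2$.

Let $h=1/m$ with $m$ a positive integer. Divide the face $\{z\in J\mid z_i=1,\ i\notin A\}$ into $A$-boxes of side $h$, and call this family $\mathcal C_h(A)$. A *slab* consists of the boxes of $\mathcal C_h(A)$ with a given $i$-th side, for some $i\in A$. Let $V_h(f)$ be the largest sum of $|\Delta_Bf|$ over a slab, for all $A$. Let $f_h$ be the piecewise multilinear interpolant of $f$ on the grid of mesh $h$.

A *modulus* is a concave non-decreasing function $\omega$ on $[0,\infty)$ with $\omega(0)=\omega(0+)=0$.

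**Lemma 1.** Let $G,G'$ be concentrated on $J$, and let $f$ have the modulus of continuity $\omega$ on $J$. Then
$$\Big|\int f_h\,d(G-G')\Big|\le d^*(G,G')\sum_A\sum_{B\in\mathcal C_h(A)}|\Delta_Bf| .\tag{1}$$
If $\gamma\in(0,1]$ and $V_h(f)\le K_0\,\omega(h)\,h^{1-1/\gamma}$ for all $h=1/m$, then
$$\Big|\int f\,d(G-G')\Big|\le C\,\omega\big(d_s(G,G')^\gamma\big),\tag{2}$$
where $C$ depends only on $s,\gamma,K_0$.

*Proof.* Let $G_A,G'_A$ be the marginal distribution functions of the coordinates in $A$, and put $\partial_A=\prod_{i\in A}\partial_i$. The fundamental theorem of calculus, applied in each variable, and Fubini's theorem give
$$\int f_h\,d(G-G')=\sum_{A\neq\emptyset}(-1)^{|A|}\int_{[0,1]^A}\partial_Af_h(y,\mathbf 1)\,(G_A-G'_A)(y)\,dy .$$
On $B\in\mathcal C_h(A)$ we have $\partial_Af_h=h^{-|A|}\Delta_Bf$. This proves (1).

Put $\delta=d_s(G,G')$. We may assume $\delta>0$. For $\delta'>\delta$, the inequalities defining $d_s$ pass to the marginals, so
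$$|G_A-G'_A|(y)\le\delta'+\sum_{i\in A}b_i(y_i),\qquad b_i(t)=G_{\{i\}}(t+\delta')-G_{\{i\}}(t-\delta').\tag{3}$$
Here $b_i\ge0$ and $\int b_i\,dt=2\delta'$.

The term $\delta'$ contributes at most $\delta'V_h(f)/h$ to the integral for $A$. Grouping the boxes into slabs by their $i$-th side shows that $b_i$ contributes at most $2\delta'V_h(f)/h$. Since $|f-f_h|\le\omega(h)$, we obtain
$$\Big|\int f\,d(G-G')\Big|\le2\omega(h)+C\delta\,V_h(f)/h\le\omega(h)\big(2+CK_0\,\delta h^{-1/\gamma}\big).$$
Take $m=\lceil\delta^{-\gamma}\rceil$. □

Put
$$\gamma_1=1,\qquad\gamma_2=\tfrac23,\qquad\gamma_s=\tfrac1{s-1}\quad(s\ge3).$$

**Lemma 2.** Let $f$ be concave and $L$-Lipschitz on $E_s$. For a grid cube $Q\subset J$ of side $h$, let $a_Q$ be the uniform distance on $Q$ from $f$ to the affine functions. Then
$$\sum_Qa_Q\le CLh^{2-s},\qquad V_h(f)\le CLh^{2-1/\gamma_s},\tag{4}$$
where $C$ depends only on $s$.

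*Proof.* Let $x$ be the centre of $Q$ and $l\ge f$ an affine function with $l(x)=f(x)$. The function $l-f$ is convex and non-negative. The cube $Q$ lies in the convex hull of the points $x\pm she_i$, where $e_i$ are the unit vectors. Hence
$$a_Q\le\sum_{i=1}^s\big[2f(x)-f(x+she_i)-f(x-she_i)\big].$$
Along a row of cubes in the direction $i$, the $i$-th terms telescope to at most $2s^2Lh$. There are $h^{1-s}$ such rows, which proves the first bound.

For the second bound, consider a slab of $\mathcal C_h(A)$. If $|A|=1$, its sum is at most $Lh$.

If $|A|=2$, we may assume by smoothing that $f$ is smooth. Take $A=\{1,2\}$. Concavity gives $|f_{12}|^2\le f_{11}f_{22}$. Integrating over the slab, we bound its sum by
$$\int|f_{12}|\le\Big(\int|f_{11}|\Big)^{1/2}\Big(\int|f_{22}|\Big)^{1/2}\le(2L\cdot2Lh)^{1/2}=2Lh^{1/2}.$$

If $|A|\ge3$, each $\Delta_Bf$ is the difference of two mixed differences in $|A|-1\ge2$ variables, taken on the two sides of the slab. Each of these is at most $2^s$ times the corresponding $a_Q$. The first bound, in dimension $|A|-1$, shows that the sum is at most $CLh^{3-|A|}$.

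These three cases give (4). □

## 3. STABILITY OF NONLINEAR TWO-STAGE PROBLEMS

We consider the following conditions.

(i) $Z\subset J$ is a Borel set, $\varphi$ is bounded, and all the functions $\varphi(u,\cdot)$ have a common modulus of continuity $\omega$.

(ii) $Z$ is convex and each $\varphi(u,\cdot)$ is concave.

(iii) $Z=J$, $s\ge2$, and $\varphi$ is semialgebraic.

For $Z\subset J$, condition (i) follows from the hypotheses of [7, Theorem 3] by [7, Lemma 1]. Condition (ii) holds if $Z$ is convex, $F$ is concave in $(x,z)$, and each $X(u,\cdot)$ has a convex graph. The function $\varphi$ is semialgebraic if $F$ is a polynomial and $U$, $X(u,z)$ are given by polynomial inequalities. No concavity is needed for (iii).

**Theorem 1.** Let (i) hold. Then, for all $G,G'$,
$$|I(G)-I(G')|\le e(G,G')\le C\,\omega\big(d_s(G,G')^\gamma\big)$$
with

1. $\gamma=1/s$ in general;
2. $\gamma=\gamma_s$ under (ii);
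3. $\gamma=1/(s-1)$ under (iii).

In cases 1 and 2 the constant depends only on $s$. In case 3 it may also depend on $\varphi$. For $\omega(t)=t$, none of these exponents can be increased.

Case 1 is the Lévy version of the known bound [10, 11].

*Proof.* Fix $u$ and write $f=\varphi(u,\cdot)$ and $\delta=d_s(G,G')>0$.

In cases 1 and 2 put $t=\delta^\gamma$, $L=\omega(t)/t$, and
$$f^L(z)=\sup_{y\in Z}\big[f(y)-L|z-y|\big].\tag{5}$$
This function is $L$-Lipschitz on $E_s$, and it is concave under (ii). On $Z$ we have $0\le f^L-f\le\sup_r[\omega(r)-Lr]\le\omega(t)$.

In case 1, trivially $V_h(f^L)\le CLh^{2-s}$. In case 2, $V_h(f^L)$ satisfies (4). Lemma 1 therefore gives $|\int f^L\,d(G-G')|\le CL\delta^\gamma=C\omega(t)$, as required.

In case 3, for $i\ne k$ consider the functions
$$t\mapsto\varphi(u,z+he_i+te_k)-\varphi(u,z+te_k).$$
They form a semialgebraic family of continuous functions of one variable. By the monotonicity and cell decomposition theorems [3, Chapter 3], each of them consists of at most $N_0$ monotone pieces, with $N_0$ independent of $u,z,h$. Each therefore has variation at most $2N_0\omega(h)$.

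Take a slab of $\mathcal C_h(A)$ with fixed $i$-th side and $|A|\ge2$, and choose $k\in A\setminus\{i\}$. The slab consists of $h^{2-|A|}$ rows in the direction $k$. The sum of $|\Delta_Bf|$ over a row is at most $2^sN_0\omega(h)$. Slabs with $|A|=1$ have sum at most $\omega(h)$. Thus $V_h(f)\le C\omega(h)h^{2-s}$, and Lemma 1 applies.

To prove sharpness, let $U$ be a single point and $F(u,x,z)=f(z)$.

For case 1, let $G$ and $G'$ be uniform on the points $\nu/(2m)$, $\nu\in\{1,\dots,2m\}^s$, with even and odd $\sum\nu_i$ respectively. Let $f$ be the distance to the even points. Then $d^*(G,G')\le m^{-s}$ and $I(G')-I(G)=1/(2m)$.

Case 2 with $s=1$ is evident. Case 2 with $s\ge3$ and case 3 follow from Example 1 below.

It remains to treat case 2 with $s=2$. Let $m\ge3$, $h=m^{-2}$, $\sigma(t)=(1-\cos\pi mt)/2$, and
$$f(z)=-\big|z_1-h(1+\sigma(z_2))\big|-3z_2^2 .$$
Since $|h\sigma''|<6$, this is the minimum of two concave functions. It is $8$-Lipschitz on $J$.

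Let both $G$ and $G'$ spread mass $1/2$ uniformly over $[0,3h]\times\{0\}$. For $j=1,\dots,m$ put $\sigma_j=\sigma(j/m)\in\{0,1\}$. Let $G$ put mass $1/(2m)$ at $(h(1+\sigma_j),j/m)$, and let $G'$ put mass $1/(2m)$ at $(h(2-\sigma_j),j/m)$. Then $I(G)-I(G')=1/(2m^2)$.

The difference $G(z)-G'(z)$ vanishes unless $h\le z_1<2h$ and $z_2\ge1/m$. There its absolute value is at most $1/(2m)$, because the $\sigma_j$ alternate. For such $z$ and $\delta=3m^{-3}$, the uniform part alone gives
$$G(z+\delta\mathbf 1)-G(z)\ge\tfrac1{2m},\qquad G(z)-G(z-\delta\mathbf 1)\ge\tfrac1{2m}.$$
Hence $d_2(G,G')\le3m^{-3}$, and the exponent $2/3$ cannot be increased. □

**Remark 1.** Let $Z$ be unbounded, while $|\varphi|\le\beta$ and the modulus $\omega$ is retained. For $R\ge1$ and $\delta=d_s(G,G')<1$,
$$e(G,G')\le C\big[\omega(R\delta^{1/s})+\beta\,G\{|z|>R-1\}+\beta\delta\big].$$
To see this, extend $\varphi(u,\cdot)$ to $E_s$ with the same bound and modulus. Truncate each coordinate to $[-R,R]$, rescale to $J$, and apply case 1. A non-decreasing $1$-Lipschitz map of each coordinate does not increase $d_s$. The truncation error is controlled by $G'\{|z|>R\}\le s\,(G\{|z|>R-1\}+2\delta)$.

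Letting $\delta\to0$ and then $R\to\infty$ recovers [7, Theorem 3] in full.

## 4. THE EXACT ORDER FOR A LINEAR SECOND STAGE

We now assume the following.

(iv) $Z=J$ and $\varphi(u,z)=\min_{\lambda\in\Lambda}[\langle\lambda,z\rangle+b_\lambda(u)]$, where $\Lambda\subset E_s$ is finite and the $b_\lambda$ are bounded. For some $u$, the function $\varphi(u,\cdot)$ is not constant.

By duality, a solvable linear second stage has this form if its matrix and costs are fixed and its right-hand side is the sum of a fixed linear function of $z$ and a bounded function of $u$.

Let $P(u,z)$ be the convex hull of the vectors $\lambda$ attaining the minimum. The polytopes $P(u,z)$ with $u\in U$ and $z\in\operatorname{int}J$ are called *cells*. There are finitely many of them. For a polytope $P$ put
$$g_P(y)=\min_{\lambda\in P}\langle\lambda,y\rangle,\qquad P^\perp=\{y\mid\langle\cdot,y\rangle\text{ is constant on }P\}.$$
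For $P=P(u,z)$ and small $y$,
$$\varphi(u,z+y)=\varphi(u,z)+g_P(y).\tag{6}$$
Moreover, $P(u,z+y)$ is then the face of $P$ minimizing $\langle\cdot,y\rangle$. So every face of a cell is a cell. Translating the argument of $g_P$ by a vector of $P^\perp$ changes $g_P$ only by a constant.

**Definition 2.** Let $|A|\ge2$. The polytope $P$ *interacts with* $A$ if $\Delta_Bg_P\ne0$ for some $A$-box $B$. Equivalently, $\partial_Ag_P\ne0$ as a distribution. Let $\pi_A$ be the projection onto the coordinates in $A$. The *index* of the problem is
$$\kappa=\max\big(\{1\}\cup\{\dim\pi_A(P^\perp)\mid\text{the cell }P\text{ interacts with }A\}\big).$$

A single point interacts with no $A$, so $\kappa\le\max(1,s-1)$.

**Theorem 2.** Under (iv) there is a constant $C$, depending on the problem, such that for $0<\delta\le1$
$$C^{-1}\delta^{1/\kappa}\le\sup\{e(G,G')\mid d_s(G,G')\le\delta\}\le C\delta^{1/\kappa}.$$
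The same holds with $d^*$ in place of $d_s$.

The proof rests on locating the non-zero mixed differences. Call $P$ *minimal for* $A$ if $P$ interacts with $A$ and none of its proper faces does.

**Lemma 3.** Fix $u$ and $A$ with $|A|\ge2$. Let $\mathcal H$ be the family of affine subspaces $z'+P(u,z')^\perp$, where $z'\in\operatorname{int}J$ and $P(u,z')$ is minimal for $A$. Then:

1. $\mathcal H$ has at most $2^{|\Lambda|}$ members.
2. Every $A$-box $B\subset J$ with $\Delta_B\varphi(u,\cdot)\ne0$ meets a member of $\mathcal H$.
3. No coordinate $z_i$ with $i\in A$ is constant on a member of $\mathcal H$.

*Proof.* The subspace $z'+P(u,z')^\perp$ is the set on which the affine functions that are active at $z'$ coincide. This gives 1.

Suppose that $B$ contradicts 2. By continuity we may assume $B\subset\operatorname{int}J$. Repeated bisection gives nested $A$-boxes with non-zero mixed differences, shrinking to a point $z\in B$. By (6), $P(u,z)$ interacts with $A$.

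Choose a face of $P(u,z)$ that is minimal for $A$. It equals $P(u,z')$ for a point $z'$ near $z$, and the functions active at $z'$ are active at $z$. Thus $z$ lies in a member of $\mathcal H$, a contradiction.

For 3, let $P$ be minimal for $A$. The same bisection argument shows that every $A$-box with $\Delta_Bg_P\ne0$ contains a point $y$ whose minimizing face is $P$ itself. This means $y\in P^\perp$.

Suppose $P^\perp\subset\{y_i=0\}$ for some $i\in A$. Split such a box along $y_i=0$ if necessary, keep a part with non-zero difference, and shrink it slightly. We obtain a box with non-zero difference that misses $P^\perp$, a contradiction. □

*Proof of Theorem 2.* Since $d_s\le d^*$, it suffices to prove the upper bound for $d_s$ and the lower bound for $d^*$.

*Upper bound.* Put $f=\varphi(u,\cdot)$. The Lipschitz constant of $f$ is bounded independently of $u$, so $|\Delta_Bf|\le Ch$ for $B\in\mathcal C_h(A)$.

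Take a slab with $|A|\ge2$ and $i$-th side $[t,t+h]$. By Lemma 3, a box with $\Delta_Bf\ne0$ has a projection $\pi_AB$ meeting $\pi_AH$ for some $H\in\mathcal H$. The subspace $\pi_AH$ has dimension $k\le\kappa$, and $z_i$ is not constant on it.

The part of $\pi_AH$ with $t\le z_i\le t+h$ therefore lies within distance $Ch$ of an affine subspace of dimension $k-1$. So it meets at most $Ch^{1-k}$ boxes of the slab. The constants are uniform in $u$, because only finitely many directions $P^\perp$ occur.

Hence $V_h(f)\le Ch^{2-\kappa}$, and Lemma 1 applies with $\gamma=1/\kappa$.

*Lower bound.* If $\kappa=1$, take a point mass and move a fraction $\delta$ of it to a point where $\varphi(u,\cdot)$ has a different value.

Let $\kappa\ge2$ be attained by $P=P(u_0,z_0)$ and $A$. Choose an $A$-box $B$ with $\Delta_Bg_P=a\ne0$. Choose $l_1,\dots,l_\kappa\in P^\perp$ with linearly independent projections $\pi_Al_k$. Take them so long that the sets $\pi_A(B+\sum\nu_kl_k)$, $\nu\in\mathbb Z^\kappa$, are pairwise disjoint.

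Put $m=\lceil\delta^{-1/\kappa}\rceil$, $h=\varepsilon/m$, and
$$B_\nu=z_0+h\Big(B+\sum_k\nu_kl_k\Big),\qquad\nu\in\{1,\dots,m\}^\kappa .$$
For a small fixed $\varepsilon$, all these boxes lie in the part of $J$ where (6) holds. Thus $\Delta_{B_\nu}\varphi(u_0,\cdot)=ha$.

Let $G'$ be uniform on the corners with sign $+$ of all the boxes, and $G$ uniform on the corners with sign $-$. The signed corner measure of $B_\nu$ has a distribution function bounded by $1$, which vanishes unless $\pi_Az\in\pi_AB_\nu$. These projections are disjoint, so $d^*(G,G')\le m^{-\kappa}\le\delta$. On the other hand,
$$\int\varphi(u_0,z)\,d(G'-G)=2^{1-|A|}ha ,$$
and the absolute value of this is at least $C^{-1}\delta^{1/\kappa}$. □

By an *edge vector* we mean the difference of the endpoints of a one-dimensional cell.

**Corollary 1.** Under (iv), the estimate $e\le C\,d_s$ holds if and only if every edge vector has at most two non-zero coordinates. Otherwise $\kappa\ge2$, and no Hölder exponent above $1/2$ is possible.

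*Proof.* For a segment $P$ with edge vector $w$, the function $g_P$ differs from $-\frac12|\langle w,y\rangle|$ by a linear function. Hence $P$ interacts exactly with those subsets of the support of $w$ that have at least two elements. If the support has $k\ge3$ elements, this gives $\kappa\ge k-1\ge2$.

Conversely, suppose all supports have at most two elements, and let a cell $P$ interact with $A$. For distinct $i,k\in A$ we have $\partial_i\partial_kg_P\ne0$. This derivative is a measure carried by the normal cones of the edges of $P$. On the cone of an edge $w$, its density is proportional to $w_iw_k$.

So some edge of $P$ has support $\{i,k\}$, and $w_iy_i+w_ky_k=0$ on $P^\perp$ with $w_iw_k\ne0$. On $P^\perp$, one coordinate in $A$ therefore determines all the others in $A$. Thus $\kappa=1$. Now apply Theorem 2. □

For the standard model with complete recourse, the lower bound holds for the optimal value itself. We assume the following.

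(v) $Z=J$ and $\varphi(u,z)=p(u)+\max\{\langle q,x\rangle\mid Wx=z-Tu,\ x\ge0\}$. The set $U$ is convex and compact, $p$ is concave and continuous, and $Tu\in\operatorname{int}J$ for all $u\in U$. The dual set $D=\{\lambda\mid W^\top\lambda\ge q\}$ is non-empty, bounded, and different from $\{0\}$.

Then $\varphi(u,z)=p(u)+g_D(z-Tu)$, so (iv) holds. For every $u$, the cells $P(u,\cdot)$ are exactly the faces of $D$. In particular, $\kappa$ depends only on $D$.

**Theorem 3.** Under (v), for $0<\delta\le1$,
$$C^{-1}\delta^{1/\kappa}\le\sup\{|I(G)-I(G')|\mid d_s(G,G')\le\delta\}\le C\delta^{1/\kappa}.$$

*Proof.* Only the lower bound remains to be shown. Since $g_D$ is positively homogeneous, the construction in Theorem 2 can be made in any fixed neighbourhood of the origin. After interchanging the two distributions if necessary, it gives $\Gamma,\Gamma'$ with
$$d^*(\Gamma,\Gamma')\le\delta,\qquad\int g_D\,d(\Gamma'-\Gamma)\ge C^{-1}\delta^{1/\kappa}.$$
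Choose the neighbourhood so small that the translates $G_u,G'_u$ of $\Gamma,\Gamma'$ by $Tu$ are concentrated on $J$ for all $u\in U$.

Assign to $u$ the set of optimal decisions for $G_u$. This mapping has a closed graph and non-empty convex values. By Kakutani's theorem, some $u$ is optimal for $G_u$. For this $u$,
$$I(G'_u)\ge p(u)+\int g_D\,d\Gamma'\ge I(G_u)+C^{-1}\delta^{1/\kappa}.\qquad\square$$

**Example 1.** Let $U$ be a point and $\varphi=-\max(0,z_1+\dots+z_k-k/2)$, where $2\le k\le s$. The only cell of positive dimension is a segment, and $\kappa=k-1$. Taking $k=s$ completes the proof of sharpness in Theorem 1.

In contrast, simple recourse and the function $\min_iz_i$ have $\kappa=1$ for every $s$.

**Example 2.** The edge directions do not determine $\kappa$ in general. Let $s=6$, $y_1=z_1+z_2$, $y_2=z_3+z_4$, $y_3=z_5+z_6$, and
$$f=\min(y_1,y_2,y_3).$$
The largest cell is a triangle $P$ with $P^\perp=H=\{y_1=y_2=y_3\}$.

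On $J$ we have $f=\int_0^\infty\prod_k1_{\{y_k>t\}}\,dt$. Hence $\partial_2\partial_4\partial_6f$ is a positive multiple $c_0$ of Lebesgue measure on $H$. For smooth $\Psi$ supported in $\operatorname{int}J$ this gives
$$\int f\,\partial_{[6]}\Psi\,dz=-c_0\int_H\partial_1\partial_3\partial_5\Psi .\tag{7}$$
If $\Psi=\chi\cdot(y_1-y_2)^2(y_3-y_1)$ with a smooth cut-off $\chi$, then $\partial_1\partial_3\partial_5\Psi=-2\chi$ on $H$. So $P$ interacts with $[6]$, and $\kappa=\dim H=4$.

The function $\min y_k-\max y_k=-\frac12\sum_{k<l}|y_k-y_l|$ has the same edge directions. Its cells interact only with sets contained in two of the pairs $\{1,2\},\{3,4\},\{5,6\}$, and its index is $3$.

## 5. STABILITY AT A DISTRIBUTION WITH A DENSITY

In this section $G$ has a density bounded by $K$, while $G'$ is arbitrary. By (3),
$$d^*(G,G')\le(1+2sK)\,d_s(G,G').$$
So if $d_s(G,G')\le\delta$, every box $R$ with sides parallel to the axes satisfies
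$$|(G-G')(R)|\le CK\delta,\qquad(G+G')(R)\le CK(\operatorname{vol}R+\delta),\tag{8}$$
where $C$ depends only on $s$.

**Theorem 4.** Let $s\ge2$, and let (i) and (ii) hold with $\omega(t)=Lt$. Then
$$e(G,G')\le CKL\,d_s(G,G')^{2/s},$$
where $C$ depends only on $s$. The exponent cannot be increased.

*Proof.* Extend $f=\varphi(u,\cdot)$ to $E_s$ by (5), and put $\delta=d_s(G,G')$. On a grid cube $Q$ we have $|f-f_h|\le2a_Q$. By (4) and (8),
$$\int|f-f_h|\,d(G+G')\le CKL\,h^{2-s}(h^s+\delta).$$
Applying the first bound of (4) on the faces of $J$, we get from (1) that $|\int f_h\,d(G-G')|\le CKL\,\delta h^{2-s}$. Take $h=1/\lceil\delta^{-1/s}\rceil$.

Sharpness follows from Theorem 5 below, applied to Example 1 with $k=s$. □

Now assume (iv). For $|A|\ge2$, let $c_A$ be the least dimension of a cell interacting with $A$, and put $c_A=s$ if there is none. For $|A|=1$ put $c_A=0$. Define
$$\alpha=\min_{A\ne\emptyset}\frac{c_A+1}{|A|}\le1 .$$
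If $\alpha<1$, let $\ell$ be the largest number of sets in a strictly increasing chain of sets attaining this minimum. If $\alpha=1$, put $\ell=1$. In Example 1 we have $\alpha=2/k$ and $\ell=1$.

**Theorem 5.** Let (iv) hold, and let the density of $G$ be bounded above and away from zero on $J$. Then, for $0<\delta\le1$,
$$C^{-1}\delta^\alpha\le\sup\{e(G,G')\mid d_s(G,G')\le\delta\}\le C\delta^\alpha\big(\log(2/\delta)\big)^{\ell-1},$$
where the supremum is over $G'$, and $C$ depends on the problem and on the density bounds. The upper bound needs only a bounded density. Under (v), the same inequalities hold for $|I(G)-I(G')|$.

*Proof.* Suppose first that $\alpha=1$. Then no edge vector has three or more non-zero coordinates, and Corollary 1 gives the upper bound. For the lower bound, choose $u_0$ with $\varphi(u_0,\cdot)$ non-constant. Let $G'$ be the mixture of $G$, with weight $1-\delta$, and a point mass at a maximizer of $\varphi(u_0,\cdot)$.

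From now on let $\alpha<1$.

*Lower bound.* Let the minimum be attained by $A$, and let $P=P(u_0,z_0)$ be a cell of dimension $c_A$ interacting with $A$. Choose an $A$-box with $\Delta_Bg_P\ne0$. Convolve its signed corner measure with the uniform distribution on a small cube.

This gives a bounded, compactly supported function $\rho$ with $\int g_P\rho\ne0$. Its integral along every line in a direction $i\in A$ is zero. Changing the sign if necessary, we assume $\int g_P\rho>0$.

Let $l_1,\dots,l_{s-c_A}$ be a basis of $P^\perp$, so long that the integer translates of the support of $\rho$ are disjoint. Put $m=\lceil\delta^{-1/|A|}\rceil$, $h=\varepsilon/m$, and
$$\rho_\nu(z)=\rho\Big(\frac{z-z_0}h-\sum_k\nu_kl_k\Big),\qquad\nu\in\{1,\dots,m\}^{s-c_A}.$$
Let $G'$ be obtained by adding $\theta\sum_\nu\rho_\nu$ to the density of $G$. For small fixed $\varepsilon,\theta>0$, this is a probability distribution on $J$. By (6),
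$$\int\varphi(u_0,z)\,d(G'-G)=\theta\,m^{s-c_A}h^{s+1}\int g_P\rho\ \ge\ C^{-1}\delta^\alpha .$$

The function $\rho_\nu$ contributes to $G'(z)-G(z)$ only if the $A$-projection of its support lies within distance $Ch$ of $\pi_Az$. The supports of these $\rho_\nu$ lie in a subset of $J$ of volume at most $Ch^{|A|}$. Hence $d^*(G,G')\le C\theta h^{|A|}\le\delta$ for small $\theta$.

Under (v), every cell occurs for every $u$. We may therefore take $u_0$ optimal for $G$, both here and in the case $\alpha=1$. Then $I(G')-I(G)\ge\int\varphi(u_0,z)\,d(G'-G)$.

*Upper bound.* The proof has four steps.

*Step 1: decomposition.* Put $f=\varphi(u,\cdot)-\varphi(u,0)$. Extend $f$ to $E_s$ so that it is even and $2$-periodic in each variable. It remains Lipschitz.

Let $|A|\ge2$. Splitting a box along the integer hyperplanes and using Lemma 3, we see that every $A$-box with $\Delta_Bf\ne0$ meets a certain set $S_A$. In each cube of bounded size, $S_A$ is contained in a bounded number of affine subspaces of dimension $s-c_A$. For $|A|=1$ put $S_A=E_s$.

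Define
$$M_h^if(z)=\int_0^1f(z+the_i)\,dt,\qquad\Delta^i_hf(z)=f(z+he_i)-f(z).$$
Then $M^i_h-M^i_{2h}=-\frac12M^i_h\Delta^i_h$.

For $j\in\{0,1,\dots\}^s$ write $\|j\|=\sum j_i$ and $|j|=\max j_i$, and put
$$R_j=\prod_i[0,2^{-j_i}],\qquad g_j=\Big(\prod_{i:\,j_i\ge1}\Delta^i_{2^{-j_i}}\Big)f .$$
We have $|g_j|\le C2^{-|j|}$. Telescoping the averages $M^i_{2^{-k}}$ in each variable gives a uniformly convergent expansion $f=\sum_jf_j$. Here $f_j(z)$ is the mean of $g_j$ over $z+R_j$, multiplied by a constant of absolute value at most $1$. Therefore
$$\Big|\int f_j\,d(G-G')\Big|\le2^{\|j\|}\int_{[0,2]^s}|g_j(y)|\,\big|(G-G')(y-R_j)\big|\,dy .\tag{9}$$

*Step 2: the support of $g_j$.* Renumber the coordinates so that $j_1\ge\dots\ge j_s$, and put $A_k=\{1,\dots,k\}$ and $j_{s+1}=0$. Define
$$w(j)=\prod_{k=1}^s2^{-(c_{A_k}+1)(j_k-j_{k+1})}.$$
For an integer $t$ with $0\le t\le|j|$, put $j'_i=\min(j_i,t)$ and $\tau=2^{-t}$. We use the same ordering for $j'$ as for $j$. We claim that

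$$\{g_j\ne0\}\cap[0,2]^s\ \text{ is covered by cubes of side }\tau\text{ with total volume at most }C2^tw(j').\tag{10}$$

Put $h_k=2^{-j'_k}$, so that $h_1=\tau$ and $h_{s+1}=1$. Let $g^k$ be obtained from $f$ by applying only those differences of $g_j$ with $i\le k$. Let $N_k(r)$ be the largest number of cubes of side $\tau$ needed to cover the part of $\{g^k\ne0\}$ in a cube of side $r$. Clearly
$$N_1(h_1)\le1,\qquad N_{k+1}(r)\le2N_k(r).$$
If $j_k\ge1$, the set $\{g^k\ne0\}$ lies within distance $h_k$ of $S_{A_k}$. Hence
$$N_k(h_{k+1})\le C\,(h_{k+1}/h_k)^{s-c_{A_k}}N_k(h_k).$$
If $j_k=0$, this is trivial, because $h_k=h_{k+1}=1$. Multiplying these inequalities gives
$$\tau^sN_s(1)\le C\prod_k(h_k/h_{k+1})^{c_{A_k}}=C2^tw(j'),$$
which proves (10).

*Step 3: the individual terms.* Let $n=\lfloor\log_2(1/\delta)\rfloor$. If $\|j\|\le n$, we use (9), the first part of (8), and (10) with $t=|j|$. They give
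$$\Big|\int f_j\,d(G-G')\Big|\le C2^{\|j\|-n}w(j).\tag{11}$$

If $\|j\|>n$, take the largest $t$ for which $\|j'\|\le n$. Then $t<|j|$ and $n-s<\|j'\|\le n$.

For a cube $Q$ of side $\tau$, the box $Q-R_j$ has sides at most $2h_i$, and $\prod h_i\ge\delta$. By (8), its $(G+G')$-measure is at most $C\prod h_i$. Fubini's theorem now gives
$$2^{\|j\|}\int_Q(G+G')(y-R_j)\,dy\le C\prod_ih_i\,2^{j_i}\min(\tau,2^{-j_i})=C\tau^s .$$
Together with (9) and (10), this yields
$$\Big|\int f_j\,d(G-G')\Big|\le C2^{t-|j|}w(j').\tag{12}$$

*Step 4: summation.* The vector $j'$ determines $t=|j'|$. For a given $j'$, at most $(r+1)^s$ vectors $j$ have $|j|=t+r$. So the terms (12) belonging to $j'$ add up to at most $Cw(j')$. Since $\|j'\|>n-s$, the sum of all the terms (11) and (12) is at most
$$C\sum_{\|j\|\le n}2^{\|j\|-n}w(j).$$

Fix one of the $s!$ orderings. Put $a_k=j_k-j_{k+1}$ and $\varepsilon_k=c_{A_k}+1-\alpha k\ge0$. Then
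$$\|j\|=\sum_kka_k,\qquad w(j)=2^{-\alpha\|j\|}\prod_k2^{-\varepsilon_ka_k}.$$
At most $\ell$ of the $\varepsilon_k$ vanish. The sums over those $a_k$ with $\varepsilon_k>0$ converge. When $\|j\|=r$ is prescribed, the remaining $a_k$ can be chosen in at most $(r+1)^{\ell-1}$ ways. Since $\alpha<1$, the total is at most
$$C\sum_{r\le n}2^{r-n}\,2^{-\alpha r}(r+1)^{\ell-1}\le C2^{-\alpha n}(n+1)^{\ell-1}.$$
All the constants are independent of $u$. □

**Example 3.** The logarithm cannot be omitted in general. Let $U$ be a point, let $\varphi=f=\min(y_1,y_2,y_3)$ as in Example 2, and let $G$ be uniform on $J$. The minimum defining $\alpha$ is attained by $[6]$ and by the unions of two pairs. So $\alpha=1/2$ and $\ell=2$.

Choose a smooth $\chi\ge0$ supported in $\operatorname{int}J$ and positive at the centre of $J$. Choose smooth $\psi,\eta$ supported in $[-1,1]$, with $\psi(t)=t^2$ and $\eta(t)=t$ for $|t|\le1/2$. For each $r=2^{-k}$ in $[\delta^{1/6},1]$, define $h\le r$ by $h^4r^2=\delta$, and put
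$$\Psi_r(z)=\delta\,\chi(z)\,\psi\Big(\frac{y_1-y_2}h\Big)\,\eta\Big(\frac{y_3-y_1}r\Big).$$
Since $\sum_r|\eta(t/r)|\le C$ for all $t$, we have $\sum_r|\Psi_r|\le C\delta$. Leibniz's rule gives
$$\partial_{[6]}\Psi_r=\chi\,\psi^{(4)}\Big(\frac{y_1-y_2}h\Big)\,\eta''\Big(\frac{y_3-y_1}r\Big)+O\Big(\frac hr+r\Big).$$
At any point, the first term is non-zero for at most two values of $r$. The remainders have a bounded sum. Hence, for a small fixed $\theta>0$, adding $\theta\sum_r\partial_{[6]}\Psi_r$ to the density of $G$ gives a distribution $G'$ with $d^*(G,G')\le\delta$.

On $H$ we have $\partial_1\partial_3\partial_5\Psi_r=-2\chi\,\delta/(h^2r)=-2\chi\,\delta^{1/2}$. By (7), each $r$ contributes the same positive multiple of $\delta^{1/2}$ to $I(G')-I(G)$. Thus
$$I(G')-I(G)\ge C^{-1}\delta^{1/2}\log(2/\delta),$$
and the upper bound of Theorem 5 is attained.

**Remark 2.** For $\ell=1$, Theorem 5 gives the exact order. For $\ell>1$ it gives the exact exponent $\alpha$, but we have not determined the power of the logarithm for every problem.

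## 6. THE ERROR OF APPROXIMATE SOLUTIONS

The method of [7, Section 6] replaces $G$ by a step distribution function $G_N$ and solves the resulting deterministic program. Its optimal value differs from $I(G)$ by at most $e(G,G_N)$. Any optimal decision for $G_N$ is optimal for $G$ up to $2e(G,G_N)$. Theorems 1, 2, 4 and 5 therefore supply error estimates for this method.

A suitable $G_N$ can be chosen without reference to $\varphi$. By [1, Theorem 1], for every $G$ on $J$ and every $N\ge2$ there is a uniform distribution $G_N$ on $N$ points of $J$ such that
$$d^*(G,G_N)\le C\eta_N,\qquad\eta_N=(\log N)^{s-1/2}/N,$$
where $C$ depends only on $s$. Substituting this in the theorems gives the following.

**Corollary 2.** Let $Z=J$. For this single choice of $G_N$, the error $e(G,G_N)$ is at most

1. $C\omega(\eta_N^\gamma)$ under the hypotheses of Theorem 1;
2. $C\eta_N^{1/\kappa}$ under (iv);
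3. $C\eta_N^{2/s}$ under the hypotheses of Theorem 4;
4. $C\eta_N^\alpha(\log N)^{\ell-1}$ under (iv), if $G$ has a bounded density.

In particular, if the edge condition of Corollary 1 holds, the error is $O\big(N^{-1}(\log N)^{s-1/2}\big)$ for every distribution on $J$. The lower bounds of this paper concern all perturbations of a given size. They do not exclude better scenario sets designed for a particular problem.
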